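# The Price of Operator Reordering for Max Aggregation in Graph Neural Network Verification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness verifiers for graph neural networks bound the input of each neuron over all choices of the uncertain edges. For sum and mean aggregation, applying the weights before aggregating makes this bound exact. This *operator reordering* does not apply to max aggregation, and we determine what a substitute must cost in the worst case. Consider Boolean features of dimension $d$, weights $\pm1$, and a fixed $0\le\beta<1$. To return an interval at most $d^\beta$ times as long as the true range, a deterministic method that reads the neighbours once needs $2^{d^{1-\beta-o(1)}}$ bits of memory at vertices of high degree. Under the randomized Exponential Time Hypothesis, every method needs that much time, even with at most $d$ neighbours. We give a generalized reordering that matches both bounds, up to the $o(1)$, for bounded integer features and weights. For unbounded features, three coordinates already force a one-pass method with any finite ratio to use memory linear in the degree.

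## 1 Introduction

The prediction of a graph neural network (GNN) can change when an adversary inserts or deletes edges. Exact verifiers for this threat rely on *bound propagation*, which encloses each hidden value in an interval valid for all perturbed graphs. The intervals either strengthen an integer program [7, 11] or prune a direct search over the edges, as in the RobLight tool of Lu, Tan and Benedikt [12].

One of RobLight's optimizations is *operator reordering*. Bounding each aggregated coordinate separately forgets that a neighbour contributes to all coordinates or to none. For sum and mean, one can multiply by the weights first and aggregate afterwards, which keeps this dependency. For max, the two operations do not commute. Lu, Tan and Benedikt find max to be the hardest aggregation in their node classification experiments, and attribute this to the missing optimization.

The failure of one identity leaves room for a substitute. We could send longer messages, combine them in another way, or settle for approximately exact bounds. The known bounds for max are tight for one coordinate at a time [11], with no guarantee once the weights are applied. The hardness proof in [12] concerns exact verification of three-layer networks with large numbers, and does not address approximation.

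We determine the trade-off between the quality and the cost of such a substitute. Call a method *$\alpha$-tight* if its interval is at most $\alpha$ times as long as the true range. Let $d$ be the feature dimension and $n$ the number of uncertain neighbours, and fix $0\le\beta<1$. For Boolean features and weights $\pm1$ we prove the following.

- **Memory.** A deterministic one-pass $d^\beta$-tight method needs $2^{d^{1-\beta-o(1)}}$ bits when $n$ may be exponential in $d$. No complexity assumption is used.
- **Time.** Under the randomized Exponential Time Hypothesis, any $d^\beta$-tight method needs time $2^{d^{1-\beta-o(1)}}$, already for $n\le d$. For $\beta>0$, the same bound applies to verifying one-layer networks whose margin is $d^\beta$ times the largest change an adversary can cause.
- **A matching construction.** Max aggregation has a $d^\beta$-tight reordering that sums messages of length $2^{O(d^{1-\beta}\log d)}$. It works for all bounded integer data.

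For such data, the best polynomial-time ratio is therefore $d^{1-o(1)}$ unless $\mathrm{NP}=\mathrm{ZPP}$. For sum and mean it is $1$.

Section 2 defines propagators and reordering schemes. Section 3 gives the unconditional lower bounds, and Section 4 the bounds on time. Section 5 presents the matching construction and a weaker guarantee for unrestricted data. Section 6 covers further related work, and Section 7 concludes. Proofs are in the appendix.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and take $\log$ to base $2$. As in [12], a GNN layer computes

$$h'(v)=\mathrm{ReLU}\big(C\,h(v)+A\cdot\mathrm{aggr}\{\!\{h(u):u\in N(v)\}\!\}+b\big),$$

where $N(v)$ is the set of incoming neighbours. Max is taken coordinatewise, with $\max\emptyset=0$. During verification, *normal* edges are known to be present, while *unknown* edges may be present or absent.

**Neurons with Unknown Neighbours.** We isolate one vertex and one row $a$ of $A$.

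**Definition 1 (Instance).** An *instance* consists of weights $a\in\mathbb Q^d$ and vectors $h_0,h_1,\dots,h_n\in\mathbb Q_{\ge0}^d$. Its *value* on $S\subseteq[n]$ and its *spread* are

$$f(S)=\sum_{j=1}^d a_j\max_{u\in S\cup\{0\}}h_u[j],\qquad \rho=\max_S f(S)-\min_S f(S).$$

The instance is *$B$-bounded* if all weights and features are integers of absolute value at most $B$. It is *Boolean* if $a_j=(-1)^j$, $h_0=0$, and every $h_u$ lies in $\{0,1\}^d$.

Intuitively, $h_0$ is the maximum over the normal neighbours, and $S$ is the set of unknown edges that are present.

**Definition 2 (Propagator).** A *propagator* maps an instance to an interval containing every $f(S)$. For $\alpha\ge1$, it is *$\alpha$-tight* on a class of instances if the interval always has length at most $\alpha\rho$ on that class.

The basic propagator of [12] treats the coordinates separately. Its interval has length

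$$\sum_j|a_j|\Big(\max_{0\le u\le n}h_u[j]-h_0[j]\Big).\tag{1}$$

It is not $\alpha$-tight for any $\alpha$. For example, $a=(-1,1)$, $h_0=0$ and $h_1=(1,1)$ give length $2$ and spread $0$.

After the first layer, each neighbour comes with a box of possible features. This changes little. Let $f^+$ use the upper endpoints on coordinates of positive weight and the lower endpoints elsewhere, and let $f^-$ do the opposite. The true range is $[\min f^-,\max f^+]$, and it contains the ranges of both functions. Running an $\alpha$-tight propagator on each overshoots either end by at most $\alpha-1$ times the true length. So our upper bounds extend to boxes at the loss of a factor $2$.

**Reordering Schemes.** With sum aggregation, each neighbour can be replaced by the scalar $a\cdot h_u$. The extreme values come from keeping exactly the positive or exactly the negative scalars. With mean, they come from keeping some number of the largest or smallest scalars. On bounded integer data, a histogram of the scalars therefore determines the exact range. It has $O(d)$ counters.

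We allow a much wider class of methods.

**Definition 3 (Reordering scheme).** Fix $a$ and a bound $n$ on the number of unknown neighbours. A *reordering scheme of size $s$* is a deterministic propagator that reads $h_0,h_1,\dots$ in order, keeps an $s$-bit state, and computes its interval from the final state. The update and output functions are arbitrary, and may depend on $a$ and $n$.

This covers every method that maps each neighbour to a message, combines the messages into an $s$-bit aggregate, and then processes the aggregate.

## 3 Limits of reordering

**Unbounded Features.** With $O(\log n)$-bit features, max aggregation has no short summary even in dimension three.

**Theorem 1.** Let $a=(1,-2,1)$ and $n\ge2$. Consider instances with at most $n$ unknown neighbours and features in $\{0,\dots,n\}$. A reordering scheme that is $\alpha$-tight on them, for any finite $\alpha$, has size at least $\lfloor n/2\rfloor/4$.

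The reason is that this neuron tests equality. For integers $x$ and $y$,

$$\max(x+1,y)-2\max(x,y)+\max(x-1,y)=[x=y].\tag{2}$$

Deciding whether the spread is zero then amounts to deciding whether two sets are disjoint.

**Boolean Features.** One might hope that low precision removes the obstacle. However, a single neuron can count conjunctions.

**Definition 4 (Term).** A *term* consists of *groups* $P_1,\dots,P_k\subseteq[n]$, with $k\ge1$, and a *forbidden set* $Z\subseteq[n]$. A set $S$ *satisfies* the term if it meets every group and avoids $Z$.

**Lemma 1.** Given $m$ terms with at most $k$ groups each, and $d\ge2^km$, we can construct in time $\mathrm{poly}(n,d)$ a Boolean instance of dimension $d$ in which $f(S)$ is the number of terms that $S$ satisfies.

The sizes of the groups and of the forbidden sets do not affect the dimension. The positive and negative coordinates of an unsatisfied term cancel exactly, so $f$ never becomes negative. A gap in the number of simultaneously satisfiable terms is thus a gap in the spread.

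**Theorem 2.** Let $k\ge2$ be an integer and $\alpha\ge1$, and suppose that

$$\mu:=\frac{\lfloor d/2^k\rfloor}{(12\alpha)^{k/(k-1)}}\ \ge\ 1 .$$

Every reordering scheme that is $\alpha$-tight on Boolean instances of dimension $d$ with at most $n$ unknown neighbours has size at least

$$\frac1{k^2}\Big\lfloor\min\big(n/k,\ 2^{\mu/k}\big)\Big\rfloor .$$

The same holds under any *insertion budget* $\Delta\ge k$, meaning that Definitions 1 and 2 range only over sets with $|S|\le\Delta$.

The size must therefore grow linearly with the degree until the degree reaches $k2^{\mu/k}$. Choosing $k$ gives the following.

**Corollary 1.** Consider Boolean instances with at most $n=2^d$ unknown neighbours.

1. For fixed $0\le\beta<1$, a $d^\beta$-tight scheme has size at least $2^{d^{1-\beta-o(1)}}$.
2. An $\alpha$-tight scheme of size $\mathrm{poly}(d,\log n)$ has $\alpha\ge d/2^{O(\sqrt{\log d})}$.
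3. Under a fixed insertion budget $\Delta\ge2$, such a scheme has $\alpha=\Omega\big((d/\log d)^{1-1/\Delta}\big)$.

The alternating weights are only a normalization. Suppose a row has at least $e$ positive and $e$ negative entries. Scale the features of $2e$ such coordinates by $1/|a_j|$, and set the others to zero. This simulates every Boolean instance of dimension $2e$. Theorem 2 thus applies to *every* such row, with $d=2e$ and two feature values per coordinate. When one sign is absent, the interval (1) is already exact.

## 4 Limits of arbitrary propagators

We now let the propagator inspect its whole input freely. The *randomized Exponential Time Hypothesis* (rETH) says that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT with $N$ clauses in time $O(2^{cN})$. Measuring by clauses is justified by sparsification [8].

**Theorem 3.** Fix $0\le\beta<1$ and $0<\varepsilon<1-\beta$. Consider Boolean instances with $n\le d$.

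1. Unless $\mathrm{NP}=\mathrm{ZPP}$, no $d^\beta$-tight propagator runs in polynomial time.
2. Under rETH, no $d^\beta$-tight propagator runs in time $O\big(2^{d^{1-\beta-\varepsilon}}\big)$.

The proof turns agreement tests among $k$ provers into terms. Each repetition of the test lowers the acceptance probability of a false claim by a factor of about $2^{k^2}$. It multiplies the number of coordinates per test by only $4^k$. For large $k$, almost all the growth in dimension therefore becomes a gap in the spread.

**Consequences for Verification.** A verifier can compensate for loose bounds by branching. The lower bound survives this, even on inputs that are far from being attackable.

**Definition 5 (Slack).** Consider a one-layer GNN and a target vertex, where the adversary may delete any set of edges. Suppose the output for the predicted class exceeds all others by $g>0$. The input has *slack* $\alpha$ if no perturbation changes the argument of any output ReLU at that vertex by more than $g/\alpha$.

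An input with slack greater than $2$ is robust, and exact bounds on the individual outputs prove it. For sum and mean, reordering thus settles such inputs without branching.

**Corollary 2.** Assume rETH, and fix $0<\beta<1$ and $0<\varepsilon<1-\beta$. No correct verifier runs in time $2^{d^{1-\beta-\varepsilon}}\cdot\mathrm{poly}(\text{input size})$ on all inputs with slack $d^\beta$ that consist of a one-layer max GNN and a graph with $d$-dimensional Boolean features.

This covers the search algorithm of [12] with any polynomial-time partial oracle and any polynomial-time rule for picking edges.

## 5 Reordering for max aggregation

**Bounded Integer Data.** A useful reordering of max does exist, at essentially the cost that the lower bounds require.

**Theorem 4.** Fix $B$. For every $\alpha\ge1$, there is an $\alpha$-tight reordering scheme for $B$-bounded instances that stores $h_0$ and a sum of Boolean messages, one per unknown neighbour. The messages do not depend on $a$, and have length

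$$K\le \mathrm{poly}(d)\cdot2^{O((d/\alpha)\log2\alpha)}.$$

The scheme has size $O(K\log(n+2))$ and runs in time $(n+1)\cdot\mathrm{poly}(K,\log(n+2))$.

The idea is to test both ends of an interval at once. Since $f$ takes integer values, its range lies in $[\ell,\ell']$ exactly when

$$\prod_{z=\ell}^{\ell'}\big(f(S)-z\big)=0\qquad\text{for all }S.\tag{3}$$

For short intervals, this is an identity for a sparse polynomial, which we can check from counts summed over the neighbours. If every short interval fails, the spread is large and the interval (1) is already tight enough. The counts also suit incremental computation, since removing an unknown neighbour just subtracts its message.

With $\alpha=d^\beta$, Theorem 4 matches Corollary 1(1) and Theorem 3(2). With $\alpha=d$, it runs in polynomial time. It also matches Corollary 2 on bounded data. Slack $d^\beta$ makes each spread at most $2g/d^\beta$, so $(d^\beta/5)$-tight intervals have length at most $2g/5$ and separate the classes.

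**Unrestricted Data.** Theorem 1 excludes short summaries for unrestricted features. With free access to the neighbours, a ratio depending only on $d$ is still possible.

**Theorem 5.** For arbitrary instances with $d\ge4$, there is a $d^{O(\log d\,\log\log d)}$-tight propagator that only evaluates $f$ on the sets of size $O(\log d)$. It runs in quasi-polynomial time.

## 6 Additional related work

Budget-aware bounds on a single aggregated coordinate are due to Hojny et al. [7] for sum, and to Liu, Lu and Kwiatkowska [11] for max and mean. Sandrock, Gärtner and Malhotra [14] prove hardness of exact explanation queries for fixed GNNs, including queries about edge deletion. Our results concern approximate bounds for one neuron as its dimension grows.

The closest hardness results we know come from learning theory. If the coordinates of a Boolean instance are read as labelled examples, then $f(S)$ measures how well the disjunction of $S$ separates the labels. Feldman et al. [4, 5] show that it is hard to distinguish near-perfect agreement with a monomial from agreement close to one half. Their gaps are constant or subpolynomial. Theorem 3 gives up near-perfect agreement, and obtains gaps up to $d^{1-\varepsilon}$ together with the trade-off against time. A trade-off of the same shape is known for independent set [2].

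Several tools are borrowed. Lemma 2 below is a version of the deterministic multiparty disjointness bound of Alon, Matias and Szegedy [1]. Gaps for intersections of $k$ sets appear in Lin's work on bicliques [10]. The reduction behind Theorem 3 follows Feige's multi-prover construction [3] and Zuckerman's random sampling of repeated tests [15]. Products such as (3) are classical in the polynomial method [6]. Theorem 5 is in the spirit of the inclusion–exclusion results of Kahn, Linial and Samorodnitsky [9].

## 7 Conclusion

On bounded integer data, bounding a max neuron within a factor $d^\beta$ costs $2^{d^{1-\beta\pm o(1)}}$. This holds unconditionally for deterministic one-pass memory at high-degree vertices, and under rETH for time. Sum and mean admit exact bounds at polynomial cost, so the difference between the aggregations cannot be removed by a better rewriting of the layer.

These are asymptotic worst-case results. They leave room for heuristics on trained networks, and they concern the precision of reordering rather than the matrix multiplications it saves. They also do not cover deletion-only attacks with a constant budget. For unrestricted data, under rETH, the best ratio achievable in quasi-polynomial time lies between $d^{1-o(1)}$ and $d^{O(\log d\log\log d)}$. We leave that gap open.

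## A Missing proofs

For $T\subseteq[n]$, write $\chi_T(S)=[S\cap T=\emptyset]$. Then $\chi_T\chi_{T'}=\chi_{T\cup T'}$. In the variables $y_u=[u\notin S]$, the function $\chi_T$ is the monomial $\prod_{u\in T}y_u$. The functions $\chi_T$ are therefore linearly independent.

We use two standard Chernoff bounds for a binomial variable $X$:

$$\Pr[X\ge r]\le2^{-r}\ \text{ for }r\ge6\,\mathbb EX,\qquad \Pr[X\le\mathbb EX/2]\le e^{-\mathbb EX/8}.$$

### A.1 Proof of Lemma 1

Consider a term with groups $P_1,\dots,P_l$, where $1\le l\le k$. For $Q\subseteq[l]$, put $T_Q=Z\cup\bigcup_{i\in Q}P_i$. The indicator of the term is

$$\chi_Z\prod_{i=1}^l(1-\chi_{P_i})=\sum_Q(-1)^{|Q|}\chi_{T_Q}=\sum_Q(-1)^{|Q|+1}(1-\chi_{T_Q}).$$

The last step uses $\sum_Q(-1)^{|Q|}=0$.

For each $Q$, take an unused coordinate $j$ with $a_j=(-1)^{|Q|+1}$, and set $h_u[j]=[u\in T_Q]$. The maximum of this coordinate over $S\cup\{0\}$ is $1-\chi_{T_Q}(S)$. Each term uses at most $2^{k-1}$ coordinates of each sign, so there are enough coordinates. Set all remaining features to zero. ∎

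### A.2 Proofs of Theorems 1 and 2

We present a tuple $X_1,\dots,X_k\subseteq[N]$ as the list of pairs $(i,x)$ with $x\in X_i$, in lexicographic order. Partitions may have empty parts.

**Lemma 2.** Let $k\ge2$ and $N\ge1$, and suppose a deterministic automaton with $s$-bit states reads such lists. If no tuple that partitions $[N]$ has the same final state as a tuple with $X_1\cap\dots\cap X_k\neq\emptyset$, then $s\ge N/k^2$.

*Proof.* Classify the $k^N$ partitions by the sequence of states reached after $X_1,\dots,X_k$. There are at most $2^{ks}$ classes.

Fix a class. If we take each $X_i$ from a possibly different member, the resulting tuple passes through the same states. It therefore has no common element. Hence for each $x$ there is an $i$ such that no member of the class has $x\in X_i$. The class has at most $(k-1)^N$ members, and so

$$2^{ks}\ge\Big(\frac k{k-1}\Big)^N\ge2^{N/k}.\qquad∎$$

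*Proof of Theorem 1.* Put $k=2$, $N=\lfloor n/2\rfloor$ and $h_0=0$. Represent the pair $(1,x)$ by a neighbour with features $(x+1,x,x-1)$, and the pair $(2,y)$ by one with features $(y,y,y)$.

If $S$ lacks one of the two kinds, then $f(S)=0$. Otherwise (2) gives $f(S)=[x=y]$, where $x$ and $y$ are the largest chosen elements of each kind. The spread is thus $0$ for disjoint sets and $1$ for intersecting sets. An $\alpha$-tight interval has length $0$ in the first case and at least $1$ in the second. Lemma 2 gives $s\ge N/4$. ∎

*Proof of Theorem 2.* Put

$$m=\lfloor d/2^k\rfloor,\qquad p=(12\alpha)^{-1/(k-1)},\qquad N=\lfloor\min(n/k,2^{\mu/k})\rfloor .$$

Then $mp^k=\mu$ and $mp=12\alpha\mu$. We may assume $N\ge1$.

We first find sets $W_1,\dots,W_N\subseteq[m]$ such that:

- each set has more than $6\alpha\mu$ elements;
- any $k$ sets with distinct indices have fewer than $6\mu$ common elements.

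Include each element in each set independently with probability $p$. By the Chernoff bounds and $\mu\ge1$, the probability that a requirement fails is at most

$$Ne^{-3\mu/2}+N^k2^{-6\mu}\le\big(\sqrt2\,e^{-3/2}\big)^\mu+2^{-5\mu}<1 .$$

Fix sets that meet both requirements.

The possible neighbours are the $kN\le n$ pairs $(i,x)\in[k]\times[N]$. For each $j\in[m]$, form the term with groups $P_i=\{i\}\times[N]$ and forbidden set $\{(i,x):j\notin W_x\}$. Lemma 1 assigns a Boolean vector to each pair so that

$$f(S)=\begin{cases}\big|\bigcap_{(i,x)\in S}W_x\big|&\text{if $S$ meets every }P_i,\\[2pt] 0&\text{otherwise.}\end{cases}$$

Given $X_1,\dots,X_k$, feed the scheme the neighbours $(i,x)$ with $x\in X_i$.

- If the tuple is a partition, any $S$ that meets all groups involves $k$ distinct indices $x$. Then $\rho<6\mu$, so the interval is shorter than $6\alpha\mu$.
- If the tuple has a common element $x$, then $f(\{(1,x),\dots,(k,x)\})=|W_x|>6\alpha\mu$. Since $f(\emptyset)=0$, the interval is longer than $6\alpha\mu$.

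Lemma 2 gives $s\ge N/k^2$. The second case uses only sets of size at most $k$, so the argument also applies under an insertion budget $\Delta\ge k$. ∎

### A.3 Proof of Corollary 1

If $\mu\ge1$, then $2^k\le d$, and $n=2^d\ge k2^{\mu/k}$. Theorem 2 then gives $2^{\mu/k}\le k^2s+1$. So in all cases

$$\mu\le\max\big(1,\ k\log(k^2s+1)\big).\tag{4}$$

For parts 1 and 2, we may assume $\alpha\le d$. Take $k=1+\lceil\sqrt{\log12\alpha}\,\rceil$. Then $k=O(\sqrt{\log d})$ and $(12\alpha)^{1/(k-1)}\le2^{k-1}$. For large $d$ we have $\lfloor d/2^k\rfloor\ge d/2^{k+1}$, and hence

$$\mu\ge\frac d{12\alpha\,4^k}.$$

Substituting into (4) proves both parts.

For part 3, take $k=\Delta$. Then (4) gives $\mu=O(\log d)$, so $\alpha^{\Delta/(\Delta-1)}=\Omega(d/\log d)$. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

A *label cover* instance consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge. Labellings $\sigma:U\to\Sigma$ and $\tau:V\to\Sigma'$ satisfy $e=(u,v)$ if $\pi_e(\sigma(u))=\tau(v)$.

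**Fact (Moshkovitz and Raz [13]).** For each constant $\eta>0$, there is a polynomial-time reduction from 3-SAT with $N$ clauses to label cover instances of size $N^{1+o(1)}$, with alphabet sizes bounded in terms of $\eta$. If the formula is satisfiable, some labellings satisfy all edges. Otherwise no labellings satisfy more than an $\eta$ fraction of the edges.

By increasing $\beta$ slightly while keeping $\beta+\varepsilon$ fixed, we may assume that $\beta$ is rational.

**Lemma 3.** There are $\delta>0$ and a randomized polynomial-time reduction from 3-SAT with $N$ clauses to a Boolean instance and an integer $m\ge1$, with the following properties.

1. We have $n\le d$ and $d^{1-\beta-\varepsilon}=O(N^{1-\delta})$.
2. We have $f\ge0$ and $f(\emptyset)=f([n])=0$.
3. If the formula is satisfiable, then always $\rho=m$.
4. Otherwise $d^\beta\rho\le m-1$ with probability at least $31/32$.

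*Proof.* **Parameters.** For an integer $k\ge2$, put $\kappa=k^2-k-1$ and $\lambda=\kappa/(\kappa+2k)$. Choose $k$ so large that $\beta/\lambda<\beta+\varepsilon$. In particular $\lambda>\beta$.

Apply the Fact with $\eta=2^{-k(k-1)}/k^2$, and put $R=|U||\Sigma|\le N^{1+o(1)}$. Let $t\ge1$ be least such that $x:=2^{(\kappa+2k)t}$ satisfies $x^{\lambda-\beta}\ge6R^\beta$. Define

$$m=R\,2^{\kappa t}=Rx^\lambda,\qquad d=4^{kt}m=Rx .$$

Then $m\ge6Rd^\beta$. By the minimality of $t$, we have $d=O(R^{1/(1-\beta/\lambda)})$. Since $1-\beta-\varepsilon<1-\beta/\lambda$, it follows that $d^{1-\beta-\varepsilon}=O(N^{1-\delta})$ for some $\delta>0$.

**Checks.** A *check* is sampled as follows. Choose $v\in V$ with probability proportional to its degree. Choose $k$ independent uniform edges $e_i=(u_i,v)$ at $v$, and a uniform function $H:\Sigma'\to[2^k]$. A labelling $\sigma$ *passes* if the values $H(\pi_{e_i}(\sigma(u_i)))$ are all defined and equal.

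If the formula is satisfiable, some $\sigma$ passes every check.

Suppose it is unsatisfiable, and fix $\sigma$. For $i\ne i'$, the projections along $e_i$ and $e_{i'}$ are defined and equal with probability at most $\eta$. Indeed, label each $v$ by the projection along a random incident edge, or arbitrarily if that projection is undefined. The expected fraction of satisfied edges is at least the probability in question.

If the $k$ projections are distinct, their images under $H$ agree with probability $2^{-k(k-1)}$. So $\sigma$ passes with probability at most

$$k^2\eta+2^{-k(k-1)}=2^{-\kappa}.$$

**Tests.** A *test* consists of $t$ independent checks, and is passed if all of them are. Sample $m$ independent tests.

In the unsatisfiable case, a fixed $\sigma$ passes at most $m2^{-\kappa t}=R$ tests in expectation. It passes $6R$ or more with probability at most $2^{-6R}$. There are $|\Sigma|^{|U|}\le2^R$ labellings. So with probability at least $31/32$, every labelling passes at most $6R-1$ tests.

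**Terms.** The unknown neighbours are the pairs in $U\times\Sigma$ and one extra neighbour $*$. Thus $n=R+1\le d$.

For each test and each $(z_1,\dots,z_t)\in[2^k]^t$, create a term. Its groups are the sets $\{u\}\times\Sigma$, for the at most $kt$ vertices $u\in U$ occurring in the test. It forbids $*$. It also forbids $(u,c)$ whenever, for some $l$, the $l$th check uses an edge $e$ at $u$ for which $H_l(\pi_e(c))$ is undefined or differs from $z_l$. Here $H_l$ is the function chosen in that check.

There are $2^{kt}m$ terms with at most $kt$ groups each. Lemma 1 therefore gives a Boolean instance of dimension $d$. Property 2 holds because each term has a group and forbids $*$.

For a labelling $\sigma$, the set $S_\sigma=\{(u,\sigma(u)):u\in U\}$ satisfies exactly one term of each test that $\sigma$ passes, and no other term.

Conversely, let $S$ be any set of neighbours. Choose $\sigma$ so that $(u,\sigma(u))\in S$ whenever $S$ meets $\{u\}\times\Sigma$. A term forbids only $*$ and pairs within its own groups. So every term satisfied by $S$ is also satisfied by $S_\sigma$.

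Hence $\rho=\max f$ is the largest number of tests passed by one labelling. This equals $m$ in the satisfiable case. In the unsatisfiable case, with probability at least $31/32$,

$$d^\beta\rho\le d^\beta(6R-1)\le m-1 .\qquad∎$$

*Proof of Theorem 3.* Run the propagator on the instance from Lemma 3, and accept if the interval has length at least $m$. Satisfiable formulas are always accepted. Unsatisfiable formulas are rejected with probability at least $31/32$.

A polynomial running time would give $\mathrm{NP}\subseteq\mathrm{coRP}$, and hence $\mathrm{NP}=\mathrm{ZPP}$. The running time in part 2 would decide 3-SAT in randomized time $2^{O(N^{1-\delta})}$, contradicting rETH. ∎

*Proof of Corollary 2.* Turn the instance from Lemma 3 into a star, with an edge from each of the $n$ neighbours to the target vertex. Use a one-layer max GNN with $C=0$, whose matrix $A$ has rows $0$ and $a$, and whose bias is $(m-\frac12,0)$. If $S$ is the set of surviving edges, the outputs at the target are $(m-\frac12,\ f(S))$.

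Since $f([n])=0$, the unperturbed graph is assigned class 1 with margin $g=m-\frac12$. If the formula is satisfiable, some $S$ has $f(S)=m$, so the input is not robust. Otherwise, with probability at least $31/32$, we have $\rho\le g/d^\beta$, so the input is robust with slack $d^\beta$.

Run the verifier for its claimed time bound, and declare the formula unsatisfiable exactly when it reports robustness within that time. This decides 3-SAT in randomized time $2^{O(N^{1-\delta})}$, contradicting rETH. ∎

### A.5 Proof of Theorem 4

Put $r=\lfloor B^2d/\alpha\rfloor$ and $D=dB$. For $J\subseteq[d]\times[B]$, define

$$T_J=\{u\in[n]:h_u[j]\ge\theta\text{ for some }(j,\theta)\in J\}.$$

Then $T_{J\cup J'}=T_J\cup T_{J'}$.

**Messages.** The message of $u$ has one bit $[u\in T_J]$ for each $J$ with $|J|\le2r+2$. It depends only on $h_u$. The sum of the messages lists the sizes $|T_J|$. The message length satisfies

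$$D\le K\le(D+1)^2\sum_{i\le2r}\binom Di .$$

Let $w=2B^2d/\alpha$, so that $2r\le w$. If $w\le D$, the sum is at most $(eD/w)^w$. If $w>D$, it is at most $2^D\le2^w$. Both bounds are $2^{O((d/\alpha)\log2\alpha)}$ for fixed $B$.

**Testing an interval.** Counting the thresholds above each coordinate's maximum gives

$$f=\sum_ja_j\Big(B-\sum_{\theta=h_0[j]+1}^B\chi_{T_{\{(j,\theta)\}}}\Big).$$

Let $\ell\le\ell'\le\ell+r$ be integers. Expanding the product in (3) one factor at a time writes it as

$$\sum_{|J|\le r+1}\gamma_J\,\chi_{T_J}.$$

The coefficients $\gamma_J$ have $\mathrm{poly}(d)$ bits and depend only on $a,h_0,\ell,\ell'$. By linear independence, (3) holds exactly when the $\gamma_J$ sum to zero within each class of indices with the same set $T_J$. The stored counts determine these classes, because

$$T_J=T_{J'}\iff|T_J|=|T_{J'}|=|T_{J\cup J'}| .$$

So we can decide (3) in time $\mathrm{poly}(K,\log(n+2))$.

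**Output.** Test every interval with integer endpoints and length at most $r$ that contains $f(\emptyset)=a\cdot h_0$. There are at most $(r+1)^2$ of them.

If some interval passes, return the shortest one. It is the exact range.

Otherwise $\rho\ge r+1>B^2d/\alpha$. Return the coordinatewise interval, which is determined by $h_0$ and the counts with $|J|=1$. By (1), its length is at most $B^2d<\alpha\rho$. ∎

### A.6 Proof of Theorem 5

Let $t\ge2$ be least with $2^t>dt+1$, so that $t=O(\log d)$. Put

$$c=\lceil2t\ln(2t)\rceil,\qquad g(S)=f(S)-f(\emptyset),\qquad M=\max_{|S|<t}|g(S)| .$$

We show by induction on $|S|$ that $|g(S)|\le|S|^cM$. This is immediate for $|S|<t$.

For $|S|\ge t$, split $S$ into blocks $S_1,\dots,S_t$, each of size at least $|S|/(2t)$. For $y\in\{0,1\}^t$, let

$$G(y)=g\Big(\bigcup_{i:\,y_i=0}S_i\Big).$$

Fix a coordinate $j$. Order the blocks as $i_1,\dots,i_t$ so that the values $v_l=\max_{u\in S_{i_l}\cup\{0\}}h_u[j]$ are nonincreasing, and put $v_{t+1}=h_0[j]$. The aggregated value of coordinate $j$ is then

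$$v_1-\sum_{l=1}^t(v_l-v_{l+1})\,y_{i_1}\cdots y_{i_l}.$$

So the multilinear polynomial $G$ has at most $dt<2^t-1$ nonconstant monomials. Some nonempty $I\subseteq[t]$ therefore has coefficient zero. By Möbius inversion, this coefficient is $\sum_{Q\subseteq I}(-1)^{|I\setminus Q|}G(\mathbf 1_Q)$.

The summand for $Q=\emptyset$ is $\pm g(S)$. Removing the blocks in $Q$ leaves at most $|S|e^{-|Q|/(2t)}$ elements. The induction hypothesis now gives

$$|g(S)|\le\sum_{\emptyset\ne Q\subseteq I}|G(\mathbf 1_Q)|\le|S|^cM\sum_{\emptyset\ne Q\subseteq[t]}(2t)^{-|Q|}\le(\sqrt e-1)\,|S|^cM .$$

Since $\sqrt e-1<1$, this completes the induction.

Every value of $f$ is attained by a set of at most $d$ neighbours, obtained by keeping one maximizer per coordinate. The interval with endpoints $f(\emptyset)\pm d^cM$ therefore contains all values of $f$. Since $M\le\rho$, its length is at most $2d^c\rho$, where $c=O(\log d\log\log d)$. Computing $M$ takes at most $(n+1)^t$ evaluations of $f$. ∎
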